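# Self-Synchronization in Learning in Periodic Zero-Sum Games Breaks Poincaré Recurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized learning in a zero-sum game with a fixed interior equilibrium is Poincaré recurrent, even when the payoffs vary periodically. When the equilibrium moves, unconstrained learning can synchronize with the game and diverge. On the simplex, however, large cycles are slow, so this synchronization should switch itself off. We ask whether a periodic game can nevertheless drive the learners outward forever, and we prove that it can. Arbitrarily close to every $2\times2$ zero-sum game with a unique interior equilibrium, there is a periodic game in which a positive-measure set of trajectories escapes to the boundary. This holds for constrained gradient descent-ascent and for the replicator dynamics. The time-average of these trajectories converges at rate exactly $t^{-1/2}$ instead of $t^{-1}$, the slowest rate possible in this class of games. Without the regularizer, learning in the same games stays bounded.

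## Introduction

Continuous-time learning in zero-sum games cycles around an interior equilibrium. Follow the Regularized Leader (FTRL), which includes gradient descent-ascent (GDA) and the replicator dynamics, conserves an energy. Consequently, almost every trajectory returns arbitrarily close to its starting point (Piliouras and Shamma 2014; Mertikopoulos, Papadimitriou, and Piliouras 2018). Fiez et al. (2021) extended this Poincaré recurrence to periodic games whose equilibrium does not move. They also gave a non-recurrent example with a moving equilibrium and no constraints. Divergence to the boundary is known for discrete-time algorithms (Bailey and Piliouras 2018; Feng et al. 2024).

Fujimoto, Ariu, and Abe (2024) identified a mechanism by which a moving equilibrium acts in continuous time. Unconstrained GDA is a linear oscillator, and it diverges when its frequency matches that of the game. They treated the boundary constraint numerically. The constraint changes the problem, because the duration of a loop then grows with the energy. Any gain of energy thus undoes the frequency match that produced it. *Can synchronization continue forever when learning keeps slowing down?*

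We show that it can, however weak the variation is. The learners lengthen their loops by whole periods of the game, so they keep switching actions at favorable phases. We call this self-synchronization. Its physical counterparts are the microtron (Veksler 1944), the accelerating bouncing ball (Pustylnikov 1977), and the accelerator modes of the standard map (Chirikov 1979).

Those models accelerate under a sufficiently strong drive. Ours must work under an arbitrarily weak one, and games pose a further obstacle. Without a regularizer, the gains and losses of energy cancel exactly on an infinite sequence of curves, which no trajectory can cross. We prove that regularization spoils this cancellation, first for a cosine wave and then near every game.

## Setting

### Periodic Games

Let $\bar U$ be a $2\times2$ zero-sum game with a unique equilibrium $(x^*,y^*)\in(0,1)^2$. Here $x$ and $y$ are the probabilities of the first actions. After relabeling actions and rescaling time, $\bar U_{11}-\bar U_{12}-\bar U_{21}+\bar U_{22}=1$. We consider

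$$U(t)=\bar U-a(t)\begin{pmatrix}1&1\\0&0\end{pmatrix}-b(t)\begin{pmatrix}1&0\\1&0\end{pmatrix},$$

where $a$ and $b$ are continuous and $T$-periodic with mean zero. These are the eigenvalue invariant games of Fujimoto et al., with a general wave shape.

Our constructions move only one coordinate of the equilibrium. A **wave** is a smooth $T$-periodic function $A$ with $|A'|<\min(y^*,1-y^*)$. Its game has $a=A'$ and $b=0$. The equilibrium $(x^*,y^*+a(t))$ is then interior at all times.

### Regularized Learning

Let the scores $p,q$ be the differences between the cumulative payoffs of each player's two actions. FTRL reads

$$x=\sigma(p),\quad y=\sigma(q),\qquad \dot p=y-y^*-a(t),\quad \dot q=x^*+b(t)-x. \tag{1}$$

Here $\sigma$ is the distribution function of a symmetric random variable $\xi$ determined by the regularizer.

- For **GDA** with the boundary constraint, $\xi$ is uniform on $[-1,1]$.
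- For the **replicator dynamics**, $\sigma(p)=1/(1+e^{-p})$.
- Without a regularizer, $\xi=0$. This is **fictitious play**.

Statements apply to the first two dynamics unless we say otherwise.

### Time-Average Analysis

Integrating Eq. (1) gives the time-averages

$$\bar x(t)-x^*=\frac{-q(t)+O(1)}{t},\qquad \bar y(t)-y^*=\frac{p(t)+O(1)}{t}. \tag{2}$$

In a static game the scores are bounded, so the error is $O(1/t)$. Periodic games obey the following bound. Full proofs of all results are in the appendices.

**Theorem 1 (Speed limit).** *Every solution of Eq. (1) satisfies $|p|+|q|=O(\sqrt t)$. Its time-average converges to $(x^*,y^*)$ at rate $O(t^{-1/2})$.*

*Proof sketch.* A loop of size $E$ takes time of order $E$ and changes $E$ by $O(1)$. Bailey and Piliouras (2019) count loops in the same way for discrete-time GDA in static games. ∎

**Definition 1 (Runaway).** *A trajectory runs away if $|p(t)|+|q(t)|=\Theta(\sqrt t)$ as $t\to\infty$.*

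Along a runaway trajectory, $(x,y)$ tends to the boundary of the square. By Eq. (2), the error of its time-average is $\Theta(t^{-1/2})$.

### Loop Map of Learning

Fix a wave $A$ and put

$$c_0=1-y^*,\quad c_1=-y^*,\quad \lambda_0=\frac1{(1-x^*)y^*(1-y^*)},\quad \lambda_1=\frac1{x^*y^*(1-y^*)}.$$

Let $\rho_k$ be the law of $\xi/c_k$, and let $\psi_k$ be the inverse of $t\mapsto t-A(t)/c_k$. Define the **kicks** by the convolutions

$$K_k=(-1)^k\,(A\circ\psi_k)*\rho_k. \tag{3}$$

Indices of these constants and functions are read modulo 2. Consider the recursion

$$E_k=E_{k-1}+K_k(u_k),\qquad u_{k+1}=u_k+\lambda_kE_k. \tag{4}$$

Roughly, $u_k$ is the time of the first player's $k$-th switch, and $E_k$ is the energy after it. Write $F_k(u_k,E_{k-1})=(u_{k+1},E_k)$. The **loop map** $F=F_1\circ F_0$ acts on the cylinder $(\mathbb R/T\mathbb Z)\times\mathbb R$.

**Lemma 1 (Reduction).** *Large trajectories of Eq. (1) circle the origin of the score plane. Their return map $\tilde F$ is injective and area-preserving in coordinates $(u,E)$, where $E$ is comparable to $|p|+|q|$ throughout the loop. A loop takes time $(\lambda_0+\lambda_1)E+O(1)$, and $\tilde F=F+O(e^{-cE})$ for some $c>0$. For GDA and fictitious play, $\tilde F=F$ when $E$ is large.*

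**Definition 2 (Barrier).** *A barrier is a pair of continuous $T$-periodic functions $g_0,g_1$ such that $F_k$ maps the graph of $g_k$ onto the graph of $g_{k+1}$.*

When $x^*$ is rational, we write $\lambda_k=\lambda m_k$ with positive integers $m_k$ and set $L=T/\lambda$. Then $F$ commutes with the shift $E\mapsto E+L$. One barrier therefore yields infinitely many, and these confine every orbit of $F$. The next lemma describes the alternative.

**Lemma 2 (Self-synchronization).** *Let $x^*$ be rational, and suppose that the wave $A$ has no barrier.*

1. *No $T$-periodic wave sufficiently $C^1$-close to $A$ has a barrier.*
2. *For GDA, the game of $A$ has a runaway trajectory.*
3. *If $A$ is analytic, there is $\mu\in(0,1]$ such that, in the game of $\mu A$, the initial scores of runaway trajectories form a set of infinite area. For GDA, this set has interior points.*

*Proof sketch.* Without a barrier, some orbit gains much energy. A variational argument closes it into an orbit that gains exactly $L$ and then repeats. As the amplitude is lowered, such orbits must disappear. On the way, one of them is surrounded by an invariant curve, and the enclosed disc runs away with it. ∎

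## Example: Cosine Wave

We begin with $a(t)=\Delta\cos\omega t$, an instance of Example 1 of Fujimoto et al. The Fourier transforms of the kernels are

$$\hat\rho_k(\omega)=\frac{\sin(\omega/c_k)}{\omega/c_k}\ \ \text{(GDA)},\qquad \hat\rho_k(\omega)=\frac{\pi\omega/c_k}{\sinh(\pi\omega/c_k)}\ \ \text{(replicator)}. \tag{5}$$

Let $y^*\ne1/2$. For the replicator dynamics, $|\hat\rho_0(\omega)|\neq|\hat\rho_1(\omega)|$ at every $\omega>0$. For GDA, this holds outside a discrete set.

**Theorem 2 (Runaway without a frequency match).** *Fix $y^*$ and a compact interval of positive frequencies on which $|\hat\rho_0|\ne|\hat\rho_1|$. There is $c>0$ with the following property. For every $\omega$ in the interval, every $\Delta\in(0,c)$, and every rational $x^*\in(1-c\Delta,1)$, the wave $(\Delta/\omega)\sin\omega t$ has no barrier. Hence all conclusions of Lemma 2 hold.*

*Proof sketch.* When $x^*$ is near 1, $\lambda_0$ is large, which forces $g_1$ to be nearly constant. The two kicks must then nearly cancel, but their amplitudes differ. ∎

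### Interpretation

In our units, unconstrained GDA diverges in this example only at $\omega=1/2$. With the constraint, it has runaway trajectories for whole intervals of $\omega$. The dependence of the loop time on the energy lets the learners find a resonance by themselves.

The source of energy is visible in Eq. (3). A regularized player switches gradually and thus averages the wave over a window. The upward and downward switches have different speeds, so they see different averages.

## Theory on Arbitrarily Weak Waves

Theorem 2 needs an equilibrium near an edge of the square. We now remove this restriction, starting with the obstacle.

### Learning without Regularization

**Theorem 3 (Boundedness of fictitious play).** *If $x^*$ is rational, the scores of fictitious play are bounded for every wave and every initial condition.*

*Proof sketch.* If consecutive switches occur at the same phase of the game, their kicks cancel exactly. These states form a barrier. ∎

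### Learning with Regularization

Shrinking a fixed wave cannot prove the next result. For fixed $\bar U$ and $A$, Moser's twist theorem gives $\mu A$ a barrier for all small $\mu$. The wave must therefore depend on how weak it is required to be.

**Theorem 4 (Runaway under arbitrarily weak waves).** *Consider GDA or the replicator dynamics, with $x^*$ rational and $y^*$ irrational. For every $\varepsilon>0$ and $n\in\mathbb N$, there is a trigonometric polynomial wave $A$ with $\|A'\|_{C^n}<\varepsilon$ for which the initial scores of runaway trajectories form a set of infinite area. For GDA, this set has interior points.*

*Proof sketch.* We take a long period containing a shallow ditch and, far from it, a much weaker pulse. Orbits on a barrier minimize an action. Comparison with a path resting in the ditch shows that they must cross the pulse at a speed bounded away from zero. The pulse can then be treated to first order. Minimality forces its two kicks to cancel, which Eq. (5) rules out. ∎

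Such pairs $(x^*,y^*)$ are dense. For the replicator dynamics, $\sigma$ is a diffeomorphism onto $(0,1)$. We obtain the following.

**Corollary 1 (Failure of recurrence).** *Every $2\times2$ zero-sum game with a unique interior equilibrium, including Matching Pennies, is a limit of periodic zero-sum games in which the replicator dynamics are not Poincaré recurrent. The limit is uniform in time, with all derivatives. In each of these games, a positive-measure set of fully mixed initial strategies converges to the boundary.*

By Theorem 3, fictitious play keeps the time-average rate $O(1/t)$ in these same games.

## Conclusion

The slowing of learning near the boundary does not prevent permanent synchronization. An arbitrarily small motion of the equilibrium can destroy recurrence and attain the speed limit $\sqrt t$. In these examples, regularization is what makes the escape possible.

The results have limits. The period in Theorem 4 comes from a compactness argument and is not explicit. The runaway trajectories that we construct start near the boundary, so they do not conflict with simulations started at the equilibrium. We leave open the case of irrational $x^*$, and the case where the time-average game is exactly Matching Pennies.

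# Appendix

## A. Cited theorems

**Birkhoff's theorem** (Herman 1983, Ch. I; see also Mather 1991). Let $F$ be a finite composition of smooth area-preserving positive twist maps of the cylinder, preserving orientation and ends. Let $\mathcal U$ be an invariant open set homeomorphic to the cylinder. If $\mathcal U$ contains a neighborhood of one end and avoids a neighborhood of the other, then $\partial\mathcal U$ is a Lipschitz graph.

**Herman's theorem** (Fayad and Krikorian 2009). An elliptic fixed point of a smooth area-preserving surface map with Diophantine rotation number is surrounded by arbitrarily small smooth invariant curves.

**Moser's small twist theorem** (Siegel and Moser 1971, §§32–34). Consider an analytic annulus map
$$(\vartheta,I)\mapsto(\vartheta+\nu(\Omega(I)+f_1),\ I+\nu f_2),\qquad \Omega'\ne0,\quad 0<\nu\le1.$$
Suppose that every essential closed curve meets its image. If $f_1,f_2$ are sufficiently small on a fixed complex neighborhood, there is an analytic invariant graph. The required smallness does not depend on $\nu$.

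## B. Derivation of equations

### B.1 Derivation of the loop map (Lemma 1)

Put $P=p+A(t)$ and $\Psi(r)=\mathbb E\max(r-\xi,0)$, so that $\Psi'=\sigma$. The energy
$$H(P,q)=\Psi(P)-x^*P+\Psi(q)-y^*q$$
is comparable to $|P|+|q|$ far from the origin. Equation (1) is Hamiltonian with $\mathcal H=H+\Psi(P-A(t))-\Psi(P)$, and
$$\dot H=(\sigma(q)-y^*)\,(\sigma(P)-\sigma(P-A(t))).$$

Start at a large energy $E$, and write $\approx$ for equality up to $O(e^{-cE})$. If $\xi$ is bounded, each $\approx$ below is an equality.

The diagonals cut the $(P,q)$-plane into four sectors. In the top and bottom sectors, $\dot P\approx c_0$ and $\dot P\approx c_1$, respectively. In the left and right sectors, $\dot q\approx x^*$ and $\dot q\approx x^*-1$, and $\dot H\approx0$. Each sector is therefore crossed clockwise in time $O(E)$, while $H$ changes by $O(1)$. Integrating over such times keeps the errors exponentially small.

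**Top and bottom sectors.** Here $P\approx c_k(t-u_k)$ for a constant $u_k$, with $k$ even at the top and odd at the bottom. The change of $H$ is
$$\approx c_k\int_{\mathbb R}\big[\sigma(c_k(t-u_k))-\sigma(c_k(t-u_k)-A(t))\big]dt.$$
Write $\sigma(r)=\mathbb E\,\mathbf 1\{\xi\le r\}$. The two indicators switch at the times $u_k+\xi/c_k$ and $\tau=\psi_k(u_k+\xi/c_k)$. Their difference integrates to $A(\tau)/|c_k|$. So the change of $H$ is $\approx K_k(u_k)$.

**Left sector.** Let $q=0$ at time $t_0$. Then $q\approx x^*(t-t_0)$. Solving $H\approx E$ for $P$ at the entrance and the exit gives $u_k\approx t_0+E/(x^*c_k)$ for $k=-1,0$. Hence $u_0-u_{-1}\approx\lambda_1E$.

**Right sector.** Let $q=0$ at time $t_1$, with energy $E'$. Likewise, $u_k\approx t_1-E'/((1-x^*)c_k)$ for $k=0,1$. Hence $u_1-u_0\approx\lambda_0E'$.

On the section $\{q=0,\ P<0\}$, use the coordinates $E=\mathcal H\approx H$ and $u=t+E/(x^*c_0)$. The computations above give Eq. (4) and the loop time. The return map is injective by uniqueness of solutions. By the Poincaré–Cartan invariant, it preserves $dt\wedge d\mathcal H=du\wedge dE$. For fictitious play, these properties follow directly from $\tilde F=F$. ∎

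### B.2 Zero flux and bounds on barriers

A change of variables gives
$$\int_0^TK_k=(-1)^k\int_0^TA\,(1-A'/c_k)=(-1)^k\int_0^TA.$$
Thus $\int_0^T(K_0+K_1)=0$. In other words, $F$ has zero flux: it carries no net area upward.

On a barrier, $u_{k+1}=G_k(u_k)$, where
$$G_k(u)=u+\lambda_k(g_k+K_k)(u),\qquad G_k^{-1}(u)=u-\lambda_kg_{k+1}(u).$$
Both maps are homeomorphisms commuting with translation by $T$, so both are increasing. The difference quotients of $g_k$ therefore lie between $-1/\lambda_k-\|K_k'\|_\infty$ and $1/\lambda_{k-1}$. Thus $g_k$, $G_k$, and $G_k^{-1}$ have Lipschitz bounds that do not involve $T$. Writing $\operatorname{osc}=\max-\min$, we also get
$$\operatorname{osc}g_{k+1}\le T/\lambda_k. \tag{6}$$

### B.3 Orbits on a barrier minimize the action

The following criteria are standard in converse KAM theory (Mather 1984; MacKay and Percival 1985). Let $V_k'=K_k$ and $S_k'=g_k$, and set
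$$h_k(u,u')=\frac{(u'-u)^2}{2\lambda_k}+V_k(u).$$
The function $S_k(u)+h_k(u,u')-S_{k+1}(u')$ has partial derivatives $(G_k(u)-u')/\lambda_k$ and $(G_k^{-1}(u')-u)/\lambda_k$. It is therefore constant and minimal on the curve $u'=G_k(u)$.

Let $(u_k)$ be an orbit on the barrier and $(w_k)$ any sequence. Summing, we obtain for even $i<j$
$$\sum_{k=i}^{j-1}h_k(u_k,u_{k+1})-\int_{u_i}^{u_j}g_0\ \le\ \sum_{k=i}^{j-1}h_k(w_k,w_{k+1})-\int_{w_i}^{w_j}g_0. \tag{7}$$
Put $\kappa_k=K_k'(u_k)$. For finitely supported $\eta$, the second variation gives
$$\sum_k\frac{(\eta_{k+1}-\eta_k)^2}{\lambda_k}+\sum_k\kappa_k\eta_k^2\ge0. \tag{8}$$
This inequality passes to pointwise limits of the sequences $(\kappa_k)$. If such a limit is absolutely summable, take $\eta_k=\max(1-|k|/n,0)$ and let $n\to\infty$. This yields
$$\sum_k\kappa_k\ge0. \tag{9}$$

## C. Proofs

### C.1 Proof of Theorem 1

Put $P=p+\int_0^ta$ and $Q=q-\int_0^tb$. These differ from $p,q$ by bounded amounts, and
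$$\frac{d}{dt}H(P,Q)=(\sigma(P)-x^*)(\sigma(q)-\sigma(Q))+(\sigma(Q)-y^*)(\sigma(P)-\sigma(p)).$$
The right side is $O(e^{-|P|}+e^{-|Q|})$.

Suppose that $H=E$ is large at some time. Since $|\dot P|,|\dot Q|\le1$, one coordinate has absolute value at least $cE$ during the next $cE$ units of time, for a constant $c>0$. Meanwhile, the other coordinate moves monotonically at a speed bounded below. So $H$ varies by $O(1)$ on this interval, and $H^2$ varies by at most a constant times its length. When $H$ is not large, the same holds on a unit interval. Concatenating intervals gives $H^2=O(t)$, and Eq. (2) gives the rate. ∎

### C.2 Proof of Lemma 2

**Step 1: Orbits gain arbitrarily much energy.** Suppose that the gains along forward orbits of $F$ are uniformly bounded. Let $\mathcal O=\bigcup_{n\ge0}F^n\{E<0\}$, with closure $\mathcal C$. This set is connected and bounded above, and $F(\mathcal C)\subset\mathcal C$. By zero flux, the open set $\mathcal O\setminus F(\mathcal C)$ has area zero, so it is empty. Hence $F(\mathcal C)=\mathcal C$.

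The upper component $\mathcal U$ of the complement of $\mathcal C$ is then an invariant open cylinder. Apply Birkhoff's theorem to $\mathcal U$ under $F$, and to $F_0(\mathcal U)$ under $F_0\circ F_1$. The two boundaries form a barrier, a contradiction.

So some orbit satisfies, for an even $N\ge4$,
$$E_{N-1}-E_{-1}>L+T/\lambda_1. \tag{10}$$
Conversely, a barrier and its translates exclude (10), by Eq. (6). Since (10) is an open condition on $A$, part 1 follows.

**Step 2: An orbit that repeats.** We use sub- and supersolutions, following Angenent (1990). Let $m=\lfloor(u_N-u_0)/T\rfloor$ for the orbit in (10). On $\mathbb R^N$, define
$$W(u_0,\dots,u_{N-1})=\sum_{k=0}^{N-1}h_k(u_k,u_{k+1})-Lu_0,\qquad u_N:=u_0+mT.$$
Setting $E_k=(u_{k+1}-u_k)/\lambda_k$ and $E_{-1}=E_{N-1}-L$, we have
$$\partial_kW=E_{k-1}+K_k(u_k)-E_k.$$
Critical points thus correspond to fixed points of $\Phi=F^{N/2}-(mT,L)$ on $\mathbb R^2$.

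Let $u^+$ consist of the first $N$ entries of the orbit in (10). Replacing its endpoint by $u_0+mT$ lowers $E_{N-1}$ by an amount in $[0,T/\lambda_1)$. So $\nabla W(u^+)\ge0$ componentwise, strictly in coordinate 0.

By zero flux, $W+Lu_0$ is invariant under adding $T$ to all coordinates. It is coercive modulo this translation, so it has a minimizer $u^-$. There $\nabla W=(-L,0,\dots,0)$. Translate $u^-$ so that $u^-<u^+$ in every coordinate.

Let $u$ minimize $W$ on the box $[u^-,u^+]$, and suppose $u_k=u_k^+$. Since $\partial_kW$ strictly decreases in the two cyclically neighboring coordinates,
$$0\ge\partial_kW(u)\ge\partial_kW(u^+)\ge0.$$
Equality forces both neighbors to touch $u^+$ as well. Then $u=u^+$, which contradicts strictness in coordinate 0. The lower faces are excluded in the same way.

So $W$ has a local minimum. The corresponding orbit gains $L$ every $N/2$ loops. For GDA, a high translate of it is a true trajectory by Lemma 1. Its $n$-th loop has energy and duration $\Theta(n)$, so it runs away. This proves part 2.

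**Step 3: A local reduction.** Let $W_\mu$ and $\Phi_\mu$ belong to the wave $\mu A$, with $N,m$ fixed. They are analytic in $u$ and smooth in $\mu$. At a critical point, the differences $E_k-E_{k-1}$ are bounded and $\sum\lambda_kE_k=mT$. The critical pairs $(\mu,u)$ with $\mu\in[0,1]$ therefore form a compact set modulo translation. There are none with $\mu=0$.

Consider a critical point with positive semidefinite Hessian. The Hessian is irreducible and has nonpositive off-diagonal entries. By Perron–Frobenius, its kernel is trivial or spanned by a positive vector. Its restriction to $u_1,\dots,u_{N-1}$ is therefore positive definite, and the inverse of this restriction has positive entries.

We may thus minimize locally over $u_1,\dots,u_{N-1}$ with $u_0=r$ and $u_N=r'+mT$ fixed. Subtracting $Lr'$ from the minimal action gives an analytic function $h(r,r')$. With subscripts now denoting its partial derivatives,
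$$h_1=-E_{-1},\qquad h_2=E_{N-1}-L,\qquad h_{12}<0.$$
So $h$ generates $\Phi_\mu$ locally. Put $\varphi_\mu(r)=h(r,r)$. Nearby critical points and local minima of $W_\mu$ correspond to those of $\varphi_\mu$. At a critical point,
$$\operatorname{tr}D\Phi_\mu=2+\varphi_\mu''/|h_{12}|. \tag{11}$$

We claim that $\varphi_\mu$ is not constant. Otherwise, let $Z\neq\emptyset$ be the set of non-isolated critical points of $W_\mu$ with positive semidefinite Hessian. It is closed, and compact modulo translation. By analyticity and the reduction, it is locally a graph over an interval of $u_0$. So it contains a curve on which $u_0$ is unbounded. Along this curve $W_\mu$ is constant, whereas $W_\mu+Lu_0$ is bounded on $Z$. This is a contradiction.

**Step 4: A strict local maximum.** Let $\mu_0>0$ be the infimum of the $\mu\in[0,1]$ for which $W_\mu$ has a local minimum. Take a convergent sequence of local minima with parameters $\mu_n\to\mu_0$, and apply Step 3 at the limit. We obtain local minima $r_n$ of $\varphi_{\mu_n}$ with $r_n\to r^\circ$.

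The point $r^\circ$ is not a strict local minimum of $\varphi_{\mu_0}$, since a local minimum would then persist below $\mu_0$. This function is analytic and nonconstant, so $\varphi_{\mu_0}(\tilde r)<\varphi_{\mu_0}(r^\circ)$ at some nearby $\tilde r$. For large $n$, also $\varphi_{\mu_n}(\tilde r)<\varphi_{\mu_n}(r_n)$. Hence $\varphi_{\mu_n}$ has a strict local maximum between $\tilde r$ and $r_n$. Centering the coordinate there,
$$\varphi_{\mu_n}'(r)=-c\,r^{2j-1}+O(r^{2j}),\qquad c>0,\quad j\ge1.$$

**Step 5: An invariant disc.** If $j=1$, the trace in Eq. (11) is below 2. Continue this nondegenerate fixed point toward smaller $\mu$ on a maximal interval. The branch cannot reach $\mu=0$, so by compactness its trace approaches 2 along a sequence. The trace thus takes every value in some interval $(2-\epsilon,2)$. Choose $\mu$ with a Diophantine rotation number and apply Herman's theorem.

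If $j\ge2$, keep $\mu=\mu_n$. Three consecutive positions $r-v$, $r$, $r+v'$ of an orbit satisfy $h_2(r-v,r)+h_1(r,r+v')=0$. Expansion gives
$$\varphi_\mu'(r)+h_{12}(r,r)(v'-v)=O(v^2+v'^2).$$
Set $r=\zeta R$ and $v=\zeta^jY$. For some $c'>0$, the map becomes
$$(R,Y)\mapsto(R,Y)+\zeta^{j-1}\big[(Y,\,-c'R^{2j-1})+O(\zeta)\big],$$
uniformly on bounded complex domains as $\zeta\to0$.

The leading vector field has Hamiltonian $Y^2/2+c'R^{2j}/(2j)$. Its period is a nonzero power of the energy, up to a constant factor. In action-angle coordinates on a fixed annulus, the map is therefore a small twist with $\nu=\zeta^{j-1}$. It fixes the origin and preserves a smooth area form, so essential curves meet their images. Moser's theorem applies for small $\zeta$.

In both cases, $\Phi_\mu$ has an invariant closed disc $\mathcal D$ with smooth boundary.

**Step 6: Return to the learning dynamics.** Let $\mathcal D_n=\mathcal D+(0,nL)$, so that $F^{N/2}(\mathcal D_n)=\mathcal D_{n+1}$ on the cylinder. For GDA and large $n$, all of $\mathcal D_n$ runs away. This gives an open set of trajectories.

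For the replicator dynamics, $\tilde F^{N/2}$ is within $O(e^{-cn})$ of $F^{N/2}$ on $\mathcal D_n$. Since $\partial\mathcal D$ is smooth, the points of $\mathcal D_n$ that miss $\mathcal D_{n+1}$ have area $O(e^{-cn})$. Because $\tilde F$ is injective and preserves area, the points of $\mathcal D_n$ that ever leave the sequence of discs have area $O(\sum_{i\ge n}e^{-ci})$. For large $n$, this is less than the area of $\mathcal D$. All remaining points run away.

These trajectories fill a positive volume in $(t,p,q)$. By Fubini's theorem and area preservation, their initial scores have positive area. The set of all runaway initial scores is invariant under the period map and contains no recurrent point. By Poincaré's recurrence theorem, its area is infinite. ∎

### C.3 Proof of Theorem 2

Uniformly in $\omega$, we have $A\circ\psi_k=A+O(\Delta^2)$. Hence
$$\operatorname{osc}K_k=\frac{2\Delta}{\omega}|\hat\rho_k(\omega)|+O(\Delta^2),$$
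and these quantities do not depend on $x^*$.

On a barrier, $K_1(u_1)+K_0(u_2)=g_1(u_3)-g_1(u_1)$. Equation (6) gives $|K_1+K_0\circ G_1|\le T/\lambda_0$. Since $G_1$ is onto,
$$|\operatorname{osc}K_0-\operatorname{osc}K_1|\le\frac{2T}{\lambda_0}\le\frac{\pi(1-x^*)}{\omega}.$$
For small $\Delta$, the left side is at least a positive constant times $\Delta$. This contradicts $1-x^*<c\Delta$ when $c$ is small. ∎

### C.4 Proof of Theorem 3

For any $\tau$, put $u_k=\tau-A(\tau)/c_k$. Since $\xi=0$, we have $K_k(u_k)=(-1)^kA(\tau)$. Equation (4) then holds with
$$E_k=(1-x^*)A(\tau)\ \ (k\text{ even}),\qquad E_k=-x^*A(\tau)\ \ (k\text{ odd}).$$
As $\tau$ varies, these orbits form a barrier. By Lemma 1, a trajectory that reaches a sufficiently high energy is trapped between two of its translates by multiples of $L$. ∎

### C.5 Proof of Theorem 4

It suffices to find a smooth wave with $\|A'\|_{C^n}<\varepsilon$ and no barrier. Part 1 of Lemma 2 then lets us replace it by a trigonometric polynomial, and part 3 gives the conclusion.

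**Step 1: The wave.** Choose a smooth, even, compactly supported $\beta\ge0$ with $\hat\beta>0$ on $\mathbb R$. For example, take $\beta_1*\beta_1+\beta_2*\beta_2$, where $\beta_1\geq0$ is an even bump and $\beta_2$ is a dilate sharing no real Fourier zero with it.

For a smooth compactly supported $B$ with small derivative, define $K_k^B$ by Eq. (3). The map $\psi_k$ fixes every zero of $B$. So $B\circ\psi_k$ has the same support as $B$, and kicks add over functions supported in disjoint intervals. Each $K_k^B$ decays exponentially, as does its derivative. Moreover,
$$K_k^{\delta\beta}(u)=(-1)^k\delta\,(\beta*\rho_k)(u)+O(\delta^2e^{-c|u|}), \tag{12}$$
and this expansion may be differentiated in $u$.

We construct a ditch $B$ with $\|B'\|_{C^n}<\varepsilon$ and points $w',w''$ such that
$$d':=-\int_{-\infty}^{w'}(K_0^B+K_1^B)>0,\qquad d'':=-\int_{-\infty}^{w''}K_0^B>\frac1{c_0^2}. \tag{13}$$
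The function $w\mapsto\int_{-\infty}^w\beta*(\rho_0-\rho_1)$ is odd. It is nonzero because $|c_0|\ne|c_1|$. By Eq. (12), a small negative multiple of $\beta$ satisfies the first condition. Now add finitely many disjoint translates of this multiple. Since $\int K_0^B=\int B$, enough of them give the second condition. Placing them far to the right preserves the first.

Fix this $B$, and for large $T$ define
$$A(t)=\sum_{i\in\mathbb Z}\big[\delta\beta(t-iT)+B(t-\sqrt T-iT)\big].$$
Suppose, for a contradiction, that for every small $\delta>0$ this wave has a barrier for arbitrarily large $T$. We first let $T\to\infty$ with $\delta$ fixed, and then let $\delta\to0$. We pass to subsequences freely.

**Step 2: A barrier must be resonant.** Define $n_0=0$ and $n_{k+1}=n_k+m_k$ for $k\in\mathbb Z$. Put $D=m_0+m_1$ and $E^\circ=g_0(0)$. Let $u_k(r)$ be the orbit on the barrier with $u_0=r$. By B.2, for each fixed $k$ this function is bi-Lipschitz uniformly in $T$. By Eq. (4), $u_k(r)-n_k\lambda E^\circ$ stays bounded when $r$ does.

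Write $\|\cdot\|$ for the distance to $T\mathbb Z$. By a diagonal argument, for each integer $i$, each of
$$\|i\lambda E^\circ\|,\qquad\|i\lambda E^\circ-\sqrt T\|$$
either stays bounded or tends to infinity. The integers for which the first stays bounded form a subgroup $\ell\mathbb Z$, with $\ell\ge0$.

Suppose $\ell=0$. Then the second stays bounded for at most one $i$. In the limit, an orbit with bounded $r$ meets the pulse only at $k=0$, and meets the ditch at no more than one index $j$.

- If there is no such $j$, choose $r$ with $(K_0^{\delta\beta})'(r)<0$.
- Otherwise, choose a bounded $r$ for which $u_j(r)-\sqrt T$, modulo $T$, minimizes $(K_j^B)'$. Then $\sum\kappa_k\le\min(K_j^B)'+O(\delta)<0$ in the limit.

Both choices contradict Eq. (9). Hence $\ell\ge1$.

**Step 3: The limit system.** Choose $E^*$ with $\ell\lambda E^*\in T\mathbb Z$ and $E^*-E^\circ$ bounded. Call $k$ a *visit* if $\ell$ divides $n_k$. At a visit, $n_k\lambda E^*\in T\mathbb Z$. At other indices, $\|n_k\lambda E^*\|\ge T/\ell$.

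Let $N$ be the least positive even visit, and put $\Lambda=\lambda n_N$. Since $n_N=\operatorname{lcm}(\ell,D)$,
$$16\le\lambda_0+\lambda_1\le\Lambda\le\lambda\ell D.$$
Visits repeat with period $N$. Besides 0, the range $0\le k<N$ contains at most one visit $j$, which is odd. Indeed, two odd visits would differ by a smaller even visit. If $j$ exists, put
$$\chi=1,\qquad \theta=n_j/n_N\in[1/D,\,1-1/D],\qquad (w,d)=(w',d').$$
Otherwise, put $\chi=\theta=0$ and $(w,d)=(w'',d'')$.

By Arzelà–Ascoli, $g_0-E^*$ and $u_k(r)-n_k\lambda E^*$ converge locally uniformly to functions $\gamma$ and $z_k(r)$. The $z_k$ obey Eq. (4), with reduced energies $\hat E_k=\lim(E_k-E^*)$. The kick is $K_k^{\delta\beta}$ at visits and zero elsewhere.

The map $G=z_N$ is an increasing homeomorphism, and $z_{iN}=G^i$. Put $s(r)=G(r)-r$. There are at most two kicks per period, so
$$s(r)=\Lambda(\gamma(r)+O(\delta)),\qquad \gamma(G(r))=\gamma(r)+O(\delta). \tag{14}$$
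If $\chi=1$, we also have $z_j(r)=r+\theta s(r)+O(\Lambda\delta)$. Here and below, implied constants are independent of $r$, $\delta$, and $\ell$.

Apply Eq. (8) with $\eta_k=\max(1-|n_k|/\ell,0)$, which vanishes at all visits except 0. It gives $(K_0^{\delta\beta})'(r)\ge-2/(\lambda\ell)\ge-2D/\Lambda$ for every $r$. By Eq. (12),
$$\Lambda\delta=O(1). \tag{15}$$

**Step 4: The ditch bounds the speed from below.** Apply Eq. (7) between the indices 0 and $N$, with $w_k=\sqrt T+w+n_k\lambda E^*$.

Since $\Lambda E^*\in T\mathbb Z$, the two integrals of $g_0$ differ by $E^*s(r)+\int_r^{G(r)}\gamma$. The two quadratic sums differ by $E^*s(r)+\frac12\sum\lambda_k\hat E_k^2$. Both identities hold for the corresponding quantities at finite $T$, so the terms containing $E^*$ cancel before the limit is taken. Dropping the squares leaves
$$\int_r^{G(r)}\gamma\ \ge\ -\lim_{T\to\infty}\sum_{k=0}^{N-1}\int_{u_k}^{w_k}K_k\ =\ d+O(\delta).$$
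For the last equality, a visit contributes $\int_{-\infty}^wK_k^B+O(\delta)$ to the sum. At any other index, the interval of integration lies at distance of order $T$ from the support of $A$, so it contributes nothing.

If $r'$ lies between $r$ and $G(r)$, monotonicity gives $|s(r')|\le|s(r)|+|s(G(r))|$. By Eq. (14), $|\gamma(r')|\le2|\gamma(r)|+O(\delta)$. Therefore
$$d+O(\delta)\le\frac2\Lambda\big(|s(r)|+O(\Lambda\delta)\big)^2.$$
Equation (15) gives $\delta\sqrt\Lambda=O(\sqrt\delta)$. For small $\delta$, we conclude that
$$|s(r)|\ge\tfrac12\sqrt{\Lambda d}\ge2\sqrt d\qquad\text{for all }r. \tag{16}$$

In particular, $s$ has constant sign and $\Lambda\delta=O(\sqrt\delta)\,|s(r)|$. The positions at successive visits are thus monotone. Between $r$ and $G(r)$, they are at least $|s(r)|/(2D)$ apart. The limiting $\kappa_k$ are therefore summable, and Eq. (9) gives
$$\frac1\delta\sum_{\text{visits }k}(K_k^{\delta\beta})'(z_k(r))\ge0\qquad\text{for all }r. \tag{17}$$
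The uniform spacing and exponential decay justify dominated convergence in this sum as $\delta\to0$.

**Step 5: The kicks must cancel.** Fix $r_0$ with $(\beta*\rho_0)'(r_0)<0$, and let $\delta\to0$.

Suppose that $|s(r_0)|\to\infty$. By Eqs. (14) and (15), also $|s(G^{-1}(r_0))|\to\infty$. Only $k=0$ then survives in Eq. (17), and its limit is negative. This is impossible.

So $s(r_0)$ stays bounded, and by Eq. (16) so does $\Lambda$. We may assume that $\Lambda,\chi,\theta$ are constant and that $s(r_0)\to s_*$, where $|s_*|\ge2\sqrt d$. By Eq. (14), the $G$-orbit of $r_0$ tends to an arithmetic progression with step $s_*$. Every other orbit interlaces with it and also tends to a progression, necessarily with the same step. Thus Eq. (17) yields $M'\ge0$ for
$$M(r)=\sum_{i\in\mathbb Z}\big[(\beta*\rho_0)(r+is_*)-\chi\,(\beta*\rho_1)(r+(i+\theta)s_*)\big].$$
Since $M$ is periodic, it is constant. Taking Fourier coefficients and using $\hat\beta>0$, we obtain
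$$|\hat\rho_0(2\pi l/s_*)|=\chi\,|\hat\rho_1(2\pi l/s_*)|\qquad(l=1,2,\dots). \tag{18}$$

**Step 6: They cannot cancel.** We compare Eq. (18) with Eq. (5).

- *Replicator dynamics.* Both transforms are positive. They differ at every nonzero frequency because $|c_0|\ne|c_1|$. So Eq. (18) fails for either value of $\chi$.
- *GDA with $\chi=0$.* The case $l=1$ requires $|s_*|\le2/c_0$. But $|s_*|\ge2\sqrt{d''}>2/c_0$ by Eq. (13).
- *GDA with $\chi=1$.* Put $\phi_k=2\pi/(s_*c_k)$. Then $c_0^2\sin^2(l\phi_0)=c_1^2\sin^2(l\phi_1)$ for all $l$. The mean of $\sin^2(l\phi)$ over $l$ is 0 if $\phi\in\pi\mathbb Z$, and $1/2$ otherwise. Since $c_0^2\ne c_1^2$, both $\phi_k$ lie in $\pi\mathbb Z$. Then $c_0/c_1$ is rational, contrary to the irrationality of $y^*$.

Every case is contradictory. Hence there are arbitrarily small $\delta$, and correspondingly large $T$, for which the wave has no barrier. ∎
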